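# Exact finite-dimensional exosystems for linear discrete-time fractional-order systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a single solution of a linear discrete-time fractional-order system can be produced without error by a finite-dimensional exosystem, which may be nonlinear and time-varying. We consider solutions whose generating function is a quotient of finite sums of real powers of $1-z$. These include the free response and the responses to steps, ramps and sinusoids. We give a necessary and sufficient condition for the existence of a globally subanalytic exosystem, a class that contains piecewise polynomial recursions and real-analytic recursions on compact sets. Whenever such an exosystem exists, so does a linear time-varying one. All free responses can be generated if and only if the exponents of the characteristic determinant differ by rational numbers. For semialgebraic exosystems we also compute the least dimension exactly. For example, a nonzero solution of $\Delta^a x(k+1)=\lambda x(k)$, $\lambda\neq0$, has no globally subanalytic exosystem if $a$ is irrational. If $a=p/q$ is a non-integer in lowest terms, the least semialgebraic dimension is $q-1+\max(p,q)$, apart from at most two values of $\lambda$.

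## 1 Introduction

A fractional-order difference weighs the entire past of a signal. Direct evaluation of the $k$-th sample of a discrete-time fractional-order system (FOS) therefore uses all earlier samples. This paper asks whether that is unavoidable when only one solution is wanted.

The question comes from trajectory tracking. Alessandretti, Pequito, Pappas and Aguiar [1] note that a linear finite-dimensional controller that regulates a FOS also tracks any of its solutions, if that solution and its input are supplied as the reference. They regard the computation of such a reference as intractable over long horizons. They take the reference instead from a finite-dimensional exosystem, a truncated model steered by model predictive control (MPC), and accept an offset $d>0$ in the tracking bound. An exosystem that produced a true solution would remove the offset. It would not have to model the FOS for all inputs, and it would not have to be linear.

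Most work on finite memory concerns approximation, for instance by truncation [14] or by Laguerre filters [15]. Song [13] proves matching bounds on the number of linear states needed to forecast a fractional process, and a barrier for uniformly contractive nonlinear recursions. Mitkowski [7] observes that fractional equations do not generate semigroups. These obstructions involve a whole family of solutions, and none excludes an exact generator for one of them.

Exact *linear* recursions are well understood. For rational orders the generating function of a free response is algebraic, so the response obeys a linear recurrence with polynomial coefficients [16]. Integer-order representations in continuous time are studied in [17]. Conversely, linear recurrences can be ruled out by counting singularities or by the theorem of Harris and Sibuya [5]. Those arguments do not apply to nonlinear recursions.

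Here we treat the nonlinear case, for the solutions specified in Definition 1 below. Theorem 1 characterizes those generated by a globally subanalytic exosystem, a class wide enough to contain the MPC generator of [1]. No continuity, stability or contraction is assumed. Theorem 2 gives the least dimension of a semialgebraic exosystem. To our knowledge, the necessity part of Theorem 1 and the formula of Theorem 2 are new.

The proofs use the Stokes phenomenon of the power-law tail of the solution. The derivation in Lemma 1 is a special case of Écalle's alien derivations [4]. The idea of excluding analytic relations through Stokes phenomena is used by Rolin, Sanz and Schäfke [10], and summability with real exponents is developed in [11]. We prove the versions that we need. Related algebraic independence results for solutions of linear recurrences are obtained by other methods in [8, 12].

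Section 2 states the problems and Section 3 the results. Section 4 applies them to the tracking experiment of [1]. The Appendix contains the proofs.

**Notation.** The generating function of a sequence $y$ is $Y(z)=\sum_k y(k)z^k$, and $s:=1-z$. Powers of $s$ take their principal value near $z=0$. A *fractional polynomial* is a finite linear combination of powers $s^\beta$ with $\beta\in\mathbb R$. An *exponential polynomial* is a finite linear combination of sequences $k^j\mu^k$ with $j\in\mathbb N$ and $\mu\in\mathbb C\setminus\{0\}$. For finite $Z\subset\mathbb C\setminus\{0\}$, $\operatorname{rank}Z$ is the rank of the multiplicative group generated by $Z$.

## 2 Problem formulation

### 2.1 Discrete-time fractional-order systems

For $a\ge0$ let $\Delta^a x(k)=\sum_{j\ge0}c_j^a x(k-j)$, where $c_j^a=(-1)^j\binom aj$ and all signals vanish at negative times. We consider the undisturbed model of [1],

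$$\sum_i A_i\Delta^{a_i}x(k+1)=\sum_i B_i\Delta^{b_i}u(k),\qquad x(0)=x_0. \tag{1}$$

The sums are finite, the matrices are real, and $\hat A_0=\sum_iA_i$ is invertible. With $\mathcal A=\sum_iA_is^{a_i}$ and $\mathcal B=\sum_iB_is^{b_i}$, equation (1) reads

$$\mathcal AX=z\mathcal BU+\hat A_0x_0. \tag{2}$$

**Definition 1 (Fractional signal).** A real vector sequence $y$ is a *fractional signal* if, near $z=0$, each entry of $Y$ is a quotient of real fractional polynomials.

By (2), the pair $y=(x,u)$ is a fractional signal whenever $U$ is rational. This covers zero, step, ramp and sinusoidal inputs. Closed-loop solutions under linear time-invariant finite-dimensional controllers are fractional signals as well.

### 2.2 Design objectives

An *exosystem* is a recursion

$$\xi(k+1)=f(k,\xi(k)),\qquad y(k)=h(k,\xi(k)),\qquad k\ge k_0, \tag{3}$$

where $f$ and $h$ are defined on $\mathbb R\times\mathcal X$, and $f$ takes values in the state set $\mathcal X\subset\mathbb R^M$. It *generates* $y$ if (3) holds for some $k_0$ and some $\xi(k_0)$. The finitely many earlier samples can be stored.

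**Definition 2 (Classes of exosystems).** The exosystem (3) is

- *linear* if $\mathcal X=\mathbb R^M$, $f=F(k)\xi$ and $h=H(k)\xi$, with $F,H$ rational in $k$ and set to zero at their poles;
- *semialgebraic* if $\mathcal X$ and the graphs of $f,h$ are finite unions of sets given by finitely many polynomial equations and inequalities;
- *subanalytic* if these sets are globally subanalytic, that is, definable in the real field with restricted analytic functions [3].

Its *dimension* is $\dim\mathcal X$.

Each class contains the previous one. Semialgebraic exosystems include polynomial, rational and piecewise affine recursions, with or without discontinuities. Subanalytic exosystems also cover every time-invariant recursion whose maps are real-analytic near the closure of a bounded orbit: restrict the maps to finitely many closed boxes and extend them by zero.

The function $\arctan$ is globally subanalytic. So the MPC generator in [1, Appendix B] is a subanalytic exosystem, if its sinusoids are produced by rotations and ties between minimizers are broken by a subanalytic rule.

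**Problem 1 (Existence).** Decide whether a given fractional signal is generated by a subanalytic exosystem.

**Problem 2 (Least dimension).** Find the least dimension $N(y)$ of a semialgebraic exosystem that generates a given fractional signal $y$.

An exosystem that generates a solution $(x_r,u_r)$ of (1) can feed the tracking law $u=u_r+K_v(\tilde x-\tilde x_r)$ of [1], where the tildes denote windows of recent states and inputs. By linearity, the error then obeys the regulated closed loop. Any regulation bound for $K_v$ thus becomes a tracking bound with $d=0$.

We use none of the estimates of [1]. They rely on the inequality $|c_j^a|\le a^j/j!$, which fails for non-integer orders. For example $|c_3^{1/2}|=1/16$, and in general $|c_j^a|$ decays only like $j^{-1-a}$.

## 3 Main contribution

**Definition 3 (Finite type).** A signal $y$, or its generating function, is of *finite type* if

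$$Y=R_0(z)+\sum_{\theta\in\Theta}s^\theta R_\theta(z), \tag{4}$$

where $\Theta\subset(0,1)$ is finite, the vectors $R_0,R_\theta$ are rational, and $R_\theta\ne0$ for $\theta\in\Theta$.

The representation is unique, since distinct powers of $s$ are linearly independent. Scalar functions of finite type form a ring.

**Theorem 1.** *For a fractional signal $y$, the following are equivalent:*

1. *a subanalytic exosystem generates $y$;*
2. *a linear exosystem generates $y$;*
3. *$y$ is of finite type.*

The obstruction comes from the other branches of $Y$, reached by continuation around $z=1$. Their poles do not appear as exponentials in $y$. Nevertheless, they constrain the linearization of any subanalytic recursion for $y$, and a finite recursion can accommodate only finitely many of them.

**Corollary 1.** *If the exponents of the fractional polynomial $\det\mathcal A$ differ pairwise by rational numbers, then every solution of (1) with an input of finite type is generated by a linear exosystem. Otherwise, some free response is generated by no subanalytic exosystem.*

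The obstruction concerns prescribed signals. If the input may be chosen, exact references exist for all orders: take $x_0=0$, $U=(\det\mathcal A)W$ and $X=z(\operatorname{adj}\mathcal A)\mathcal BW$, with $W$ rational and analytic at $0$. Also, analyticity cannot be weakened to $C^\infty$ smoothness in Theorem 1; see Remark 1 in the Appendix.

We turn to Problem 2. Let $y$ satisfy (4). For each $\zeta\in\mathbb C\setminus\{0,1\}$, fix a branch of $\log s$ near $\zeta$ and define the *modes*

$$\phi_{\theta,\zeta}(k)=\operatorname*{Res}_{z=\zeta}\,s^\theta R_\theta(z)z^{-k-1},\qquad\theta\in\Theta\cup\{0\}.$$

Each mode is a vector polynomial in $k$ times $\zeta^{-k}$, and only finitely many are nonzero. Set

$$V=\operatorname{span}_{\mathbb C}\{\phi_{\theta,\zeta}:\theta\in\Theta,\ \zeta\ne0,1\},\qquad Z=\{\zeta\neq0,1:\phi_{0,\zeta}\notin V\}.$$

Neither $V$ nor $Z$ depends on the branches chosen.

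**Theorem 2.** *Every fractional signal $y$ of finite type satisfies*

$$N(y)=|\Theta|+\dim V+\operatorname{rank}Z. \tag{5}$$

The proof also gives a linear exosystem of dimension at most $1+|\Theta|+\dim V+|Z|$. Apart from one constant state, semialgebraic nonlinearities therefore save states only through multiplicative relations among the points of $Z$.

**Corollary 2.** *Let $\Delta^ax(k+1)=\lambda x(k)$ with $a>0$ and real $\lambda,x_0\neq0$. If $a$ is irrational, no subanalytic exosystem generates $x$. If $a=p/q$ in lowest terms with $q\ge2$, then*

$$N(x)=q-1+\nu,$$

*where $\nu$ is the number of distinct roots of $(1-z)^p-\lambda^qz^q$. Moreover, $\nu=\max(p,q)$ for all but at most two values of $\lambda$.*

## 4 Illustrative example

The simulations in [1] use

$$\mathcal A=\begin{pmatrix}s^a&s^a-1\\0&s^a\end{pmatrix},\qquad\mathcal B=\begin{pmatrix}0\\1\end{pmatrix},\qquad a=1.7,$$

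and steer $x_1$ toward $p_d(k)=-10\sin(0.2k)+3\sin(0.5k)$. The generating function of $p_d$ is

$$P=\frac{-10\sin0.2}{z+z^{-1}-2\cos0.2}+\frac{3\sin0.5}{z+z^{-1}-2\cos0.5}.$$

For any $a>0$, equation (2) has exactly one solution $y=(x_1,x_2,u)$ with $x_1=p_d$. It has $x_2(0)=p_d(1)/a$ and

$$X_2=\frac{s^aP}{1-s^a},\qquad zU=X_2-s^aP-x_2(0).$$

For $a=17/10$ we have $X_2=P\sum_{j=1}^{10}s^{ja}/(1-s^{17})$. Thus $y$ is of finite type with $|\Theta|=9$. The modes fall into two groups.

- The 16 points $\zeta=1-e^{2\pi ij/17}$, $1\le j\le16$, are neither real nor on the unit circle, so they are neither zeros nor poles of $P$. At each of them all modes are nonzero multiples of $(0,1,1/\zeta)\zeta^{-k}$. Each adds one to $\dim V$, and none lies in $Z$.
- At each of the four poles $e^{\pm0.2i},e^{\pm0.5i}$ of $P$, the modes with $\theta\in\Theta$ span all sequences $(0,*,*)\zeta^{-k}$. The mode $\phi_{0,\zeta}$ has a nonzero first entry. Each pole adds two to $\dim V$ and lies in $Z$.

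The set $Z$ generates the infinite cyclic group with generator $e^{0.1i}$. Hence

$$N(y)=9+24+1=34.$$

So a semialgebraic exosystem of dimension 34 produces the exact reference for this experiment, and no smaller one does. This is a statement about exact arithmetic. Some of the 16 modes grow, so the recursion can amplify rounding errors.

If $1.7$ is replaced by an irrational order, then $1/(1-s^a)$ is not of finite type, by the proof of Corollary 1. Neither is $U$, so no subanalytic exosystem generates $u$. In that case no subanalytic finite-dimensional controller that measures only $x_1$ can maintain $x_1=p_d$. Together with a generator of $p_d$, it would be such an exosystem.

## 5 Conclusions

For fractional signals, exact generation by a subanalytic exosystem is equivalent to the algebraic condition (4). When that condition holds, the least semialgebraic dimension can be read from the poles on all branches of the generating function. We have not determined whether (5) is also the least subanalytic dimension, or when an exact generator can be made numerically stable.

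## A Appendix

We now allow complex coefficients. Let $\mathcal F$ be the field of quotients of fractional polynomials. Its elements are meromorphic functions of $\sigma=\log s\in\mathbb C$, and we call $z=1-e^\sigma$ the *position* of $\sigma$. The sequence of $Y\in\mathcal F$ consists of the Laurent coefficients of its principal branch at $z=0$. Sequences that agree for large $k$ are identified.

We use three published facts.

**(F1)** A nonzero fractional polynomial has a bounded number of zeros, counted with multiplicity, in horizontal strips of the $\sigma$-plane of any fixed height [6].

**(F2)** An element of $\mathcal F$ that is entire in $\sigma$ is a fractional polynomial [9]. Ritt's theorem gives an exponential sum with complex exponents, and comparing extreme imaginary parts shows that they are real.

**(F3)** Globally subanalytic sets have finite cell decompositions, and globally subanalytic maps do not increase dimension [2]. Every globally subanalytic function agrees at each point with one of finitely many *terms* [3, Corollary 2.15]. Terms are built from real constants, sums, products, reciprocals, $n$-th roots, and functions analytic near $[-1,1]^m$ that are set to zero outside this cube. By convention $0^{-1}=0$, and roots of negative numbers are zero.

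### A.1 Auxiliary lemmas

A *series* is a formal sum $\hat f=\sum_\alpha f_\alpha k^{-\alpha}$ with real exponents $\alpha$, only finitely many of which lie below any bound. The series form a field. Put

$$\|\hat f\|_r=\sum_{\alpha>0}|f_\alpha|(r/\alpha)^\alpha .$$

We let $k$ range over the Riemann surface of the logarithm. *Exponentially small* means $O(e^{-\kappa|k|})$ for some $\kappa>0$.

A series $\hat f$ is *summable in the direction* $\vartheta\in\mathbb R$, with sum $f^\vartheta$, if the following hold. First, $\|\hat f\|_r<\infty$ for some $r>0$. Second, $f^\vartheta$ is holomorphic in a sector $|\arg k+\vartheta|<\pi/2+\delta$, $|k|>R$, with $\delta>0$. Third, for every small $\epsilon>0$,

$$f^\vartheta(k)-\sum_{\alpha\le\epsilon|k|}f_\alpha k^{-\alpha}\quad\text{is exponentially small in that sector.} \tag{6}$$

The *admissible operations* are addition, multiplication by a monomial $Ck^\beta$, and substitution of series having only exponents $\alpha>0$ into a convergent power series $\Phi$. Writing $\hat f=Ck^{-\alpha}(1+\hat g)$ shows that, together with the constant $1$, they yield products, reciprocals and roots.

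**Lemma 1.** *(a) The sum $f^\vartheta$ is unique and has asymptotic expansion $\hat f$. Admissible operations preserve summability and commute with summation.*

*(b) Fix $\omega$ on the Riemann surface of the logarithm and directions $\vartheta_-<\arg\omega<\vartheta_+$ with $\vartheta_+-\vartheta_-<\pi/2$. Let $\mathcal D$ consist of the series, summable in both directions, for which $e^{\omega k}(f^{\vartheta_-}-f^{\vartheta_+})$ is asymptotic to a series on the ray $\arg k=-\arg\omega$. Call that series $\partial_\omega\hat f$. Then $\mathcal D$ is a field closed under admissible operations, $\partial_\omega$ is a derivation that vanishes on monomials, and*

$$\partial_\omega\Phi(\hat g_1,\dots,\hat g_m)=\sum_i\frac{\partial\Phi}{\partial g_i}(\hat g)\,\partial_\omega\hat g_i. \tag{7}$$

*Proof.* (a) A holomorphic function that is exponentially small in a sector of opening greater than $\pi$ vanishes, by the Phragmén–Lindelöf principle. This gives uniqueness. Next, termwise comparison gives

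$$\sum_{0<\alpha\le\epsilon|k|}|f_\alpha|(2/|k|)^\alpha\le\|\hat f\|_{2\epsilon}, \tag{8}$$

and $\|\hat f\|_r\to0$ as $r\to0$. By (8), the terms with exponents between two small positive multiples of $|k|$ have an exponentially small absolute sum. The cut-off in (6) may therefore be moved. A shift of exponents keeps $\|\hat f\|_r$ finite after $r$ is decreased. This settles addition and multiplication by monomials.

By (6) and (8), the sum of a series with only positive exponents tends to zero. Applying this to $k^\beta\sum_{\alpha>\beta}f_\alpha k^{-\alpha}$ gives the asymptotic expansion.

Consider a substitution. On series with positive exponents, $\|\cdot\|_r$ is submultiplicative, because $(\alpha+\beta)^{\alpha+\beta}\ge\alpha^\alpha\beta^\beta$. Hence $\|\Phi(\hat g)\|_r<\infty$ for small $r$. Fix $k$, and let $P$ be the truncation of $\hat g$ at exponent $\epsilon|k|$. The series $\Phi(P)=\sum d_\alpha k^{-\alpha}$ agrees with $\Phi(\hat g)$ up to that exponent. For small $\epsilon$, (8) bounds $\sum|d_\alpha|(2/|k|)^\alpha$ independently of $k$, so the later terms contribute $O(2^{-\epsilon|k|})$. Finally, $\Phi(g^\vartheta(k))-\Phi(P(k))$ is exponentially small. This proves (6) for $\Phi(\hat g)$.

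(b) The map $\partial_\omega$ is additive, kills $1$, and commutes with multiplication by monomials. On the ray, $g^{\vartheta_-}-g^{\vartheta_+}=O(|k|^Ce^{-|\omega k|})$. The quadratic remainder in Taylor's formula for $\Phi(g^{\vartheta_-})-\Phi(g^{\vartheta_+})$ thus stays exponentially small after multiplication by $e^{\omega k}$. This gives (7), and products and reciprocals follow. ∎

To attach a series to $Y\in\mathcal F$, put $z=e^t$. On the star-shaped domain $\Omega=\mathbb C\setminus\{i\tau:\tau\in\mathbb R,\ |\tau|\ge2\pi\}$, let $\psi(t)=\log((e^t-1)/t)$ with $\psi(0)=0$. The substitution

$$\sigma=\log t-i\pi+\psi(t) \tag{9}$$

turns $Y$ into a meromorphic function $\tilde Y(t)$ on the universal cover of $\Omega\setminus\{0\}$. Near $t=0$, the principal branch corresponds to $0<\arg t<2\pi$. Let $\Sigma$ be the part of the cover lying over $|\operatorname{Im}t|\le\pi$. The map (9) sends $\Sigma$ onto $\mathbb C\setminus2\pi i\mathbb Z$. Define

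$$J(t)=\tilde Y(t)-\tilde Y(te^{2\pi i}),\qquad\phi_\omega(k)=\operatorname*{Res}_{t=\omega}J(t)e^{-kt}\quad(\omega\in\Sigma).$$

Then $e^{\omega k}\phi_\omega(k)$ is a polynomial in $k$, which is nonzero exactly when $\omega$ is a pole of $J$.

Call $\vartheta$ *regular* if $\cos\vartheta\neq0$ and $\tilde Y$ has no pole on the rays $\arg t=\vartheta$ and $\arg t=\vartheta+2\pi$. All but countably many directions are regular.

**Lemma 2.** *Let $Y\in\mathcal F$ have sequence $y$. There is a series $\hat y$, real if $Y$ has real coefficients, with the following properties.*

*(a) It is summable in every regular direction.*

*(b) If $\vartheta$ is regular and $|\vartheta|<\pi/2$, then $y-y^\vartheta$ is an exponential polynomial on large integers. If $Y$ has no pole in $|\operatorname{Im}\sigma|\le\pi$ other than $\sigma=0$, then $0$ is regular and $y=y^0$.*

*(c) Let $\omega\in\Sigma$, and suppose that $J$ has no pole on the open segment from $0$ to $\omega$. For all regular $\vartheta_\pm$ close enough to $\arg\omega$, we have $\hat y\in\mathcal D$ and $\partial_\omega\hat y=e^{\omega k}\phi_\omega(k)$.*

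*Proof.* For small $|s|$, one term dominates the denominator of $Y$. A geometric series and (9) then give

$$\tilde Y(t)=\sum_\beta d_\beta(e^{-i\pi}t)^\beta,$$

with finitely many $\beta$ below any bound and absolute convergence for $0<|t|\le r_0$. The $d_\beta$ are real if $Y$ is. For large $|s|$ one term dominates again, and near $z=0$ every branch of $Y$ is meromorphic. So in thin sectors around the two rays of a regular direction, $\tilde Y$ has no poles and is $O(e^{C|t|})$ at infinity.

Let the contour $H_\vartheta$ come from infinity along $\arg t=\vartheta+2\pi$, turn clockwise on a small circle around $0$, and leave along $\arg t=\vartheta$. Define

$$y^\vartheta(k)=\frac1{2\pi i}\int_{H_\vartheta}\tilde Y(t)e^{-kt}\,dt,\qquad\hat y=\sum_\beta\frac{d_\beta}{\Gamma(-\beta)}k^{-\beta-1}.$$

By Hankel's formula, $\hat y$ is the result of termwise integration.

(a) Since $|1/\Gamma(-\beta)|\le\Gamma(\beta+1)$ for $\beta>0$, we have $\|\hat y\|_r<\infty$ for small $r$. Slight rotations of the contour extend $y^\vartheta$ to a sector of opening greater than $\pi$, with $\operatorname{Re}(kt)\ge\kappa|kt|$ on the rays used.

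Subtract from $\tilde Y$ the terms with $\beta+1\le\epsilon|k|$, and shrink the circle to the origin. On $|t|\le r_0/2$ the remainder is $O(2^{-\epsilon|k|})$. On $|t|\ge r_0/2$ it is $O(e^{C|t|}+e^{2\epsilon|kt|/r_0})$. For $\epsilon<\kappa r_0/4$, both parts of the integral are exponentially small. This is (6).

(b) Cut the $z$-plane along $z=\exp(\tau e^{i\vartheta})$, $\tau\ge0$. In the cut plane, $Y$ has finitely many poles and polynomial growth at infinity. For large $k$, expand the circle in Cauchy's formula for $y(k)$ to infinity. What remains is the integral over $H_\vartheta$, minus the residues of $Yz^{-k-1}$ at the nonzero poles. Under the stated hypothesis there are no such poles for $\vartheta=0$.

(c) Choose $\varrho$ slightly larger than $|\omega|$. For $\vartheta_\pm$ close to $\arg\omega$, the sector $\vartheta_-\le\arg t\le\vartheta_+$, $0<|t|\le\varrho$, lies over $\Omega$ and contains no pole of $J$ other than possibly $\omega$. Also $\varrho\cos(\vartheta_\pm-\arg\omega)>|\omega|$.

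The difference $y^{\vartheta_-}-y^{\vartheta_+}$ is the integral of $Je^{-kt}/(2\pi i)$ inward along $\arg t=\vartheta_+$, across a small arc, and outward along $\arg t=\vartheta_-$. Move the arc to $|t|=\varrho$. On $\arg k=-\arg\omega$ this gives

$$y^{\vartheta_-}-y^{\vartheta_+}=\phi_\omega(k)+O\big(e^{-(|\omega|+\kappa')|k|}\big)$$

for some $\kappa'>0$. ∎

A pole $\omega\in\Sigma$ of $J$ is a *first pole* if it satisfies the hypothesis of Lemma 2(c). Its position is $e^\omega$.

**Lemma 3.** *Let $Y\in\mathcal F$ not be of finite type. There is a real polynomial $Q\neq0$ such that $Q(1/z)Y$ has no pole in $|\operatorname{Im}\sigma|\le\pi$ other than $\sigma=0$, and the first poles associated with $Q(1/z)Y$ have infinitely many positions.*

*Proof.* As a function of $\sigma$, $J=Y(\sigma)-Y(\sigma+2\pi i)$ belongs to $\mathcal F$. Suppose that its poles have finitely many positions. At any other position, a pole of one branch of $Y$ is a pole of every branch, and so occurs in $|\operatorname{Im}\sigma|\le\pi$. By (F1), the poles of $Y$ then have finitely many positions and bounded orders. Some nonzero polynomial in $z$ times $Y$ is therefore entire in $\sigma$. By (F2), $Y$ is of finite type, a contradiction.

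Hence the poles of $J$ in $\Sigma$ have infinitely many positions. The function $\operatorname{Im}\psi$ is bounded on $|\operatorname{Im}t|\le\pi$. So (9) maps the part of each ray inside $\Sigma$ injectively into a strip of fixed height. By (F1), the number of poles of $J$ on these parts of rays, with multiplicity, is uniformly bounded.

Number the poles along each ray by increasing modulus. Let $j$ be the least index for which the $j$-th poles have infinitely many positions. Choose a real $Q$ such that $Q(1/z)$ vanishes to high order at the finitely many positions of poles of smaller index, and at the nonzero positions of the poles of $Y$ in $|\operatorname{Im}\sigma|\le\pi$. Every $j$-th pole at which $Q(1/z)\neq0$ is a first pole of $Q(1/z)J$. ∎

For the last lemma, an *operator* is a map $(\mathsf Ly)(k)=\sum_jL_j(k)y(k+j)$ with finitely many $j\in\mathbb Z$ and polynomial row vectors $L_j$. On generating functions, the shift acts as $1/z$ and multiplication by $k$ acts as $z\,d/dz$. Operators therefore preserve each class $s^\theta\mathbb C(z)$. The modes of $\mathsf Ly$ are the sequences $\mathsf L\phi_{\theta,\zeta}$, because a derivative has zero residue.

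Let $\phi_1,\dots,\phi_n$ be linearly independent, with $\phi_i$ a vector polynomial times $\zeta_i^{-k}$. Then there are *dual operators* and a polynomial $m\ne0$ with

$$\mathsf L_i\phi_j=\delta_{ij}\,m(k)\zeta_j^{-k}. \tag{10}$$

Indeed, the columns $(\zeta_i^k\phi_i(k+l))_{l\ge0}$ have polynomial entries and are independent at $k=0$. Take a nonzero $n\times n$ minor $m$ and the corresponding adjugate matrix.

We write $c^\theta$ for the sequence $k\mapsto c_k^\theta$. It satisfies

$$c^\theta_{k+1}=\frac{k-\theta}{k+1}\,c_k^\theta. \tag{11}$$

**Lemma 4.** *Let $y$ satisfy (4). Let $\phi_1,\dots,\phi_\rho$ be a basis of $V$ of the above form, with dual operators $\mathsf L_i$, and put $\eta_i=\mathsf L_iy$. Let $\mathcal M$ be the $\mathbb C(k)$-span of $1$ and all shifts of the entries of $y$. Then $\mathcal M$ equals the $\mathbb C(k)$-span of*

$$1,\qquad c^\theta\ \ (\theta\in\Theta),\qquad\zeta^{-k}\ \ (\zeta\in Z),\qquad\eta_1,\dots,\eta_\rho. \tag{12}$$

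*Proof.* Let $\mathcal M_0$ be the span of the first three groups in (12). Suppose that $\mathsf L$ annihilates $V$. The component of $\mathsf Ly$ in the class $\theta\in\Theta$ then has no poles outside $\{0,1\}$, so it is a combination of functions $z^js^{\theta-l}$ with integers $j,l$. Their sequences are rational multiples of $c^\theta$, since $c_k^b=\Gamma(k-b)/(\Gamma(-b)\Gamma(k+1))$. The sequence of the rational component is a polynomial minus $\sum_{\zeta\in Z}\mathsf L\phi_{0,\zeta}$. Hence $\mathsf Ly\in\mathcal M_0$.

For a general $\mathsf L$, write $\mathsf L\phi_i=p_i(k)\zeta_i^{-k}$. The operator $m\mathsf L-\sum_ip_i\mathsf L_i$ annihilates $V$. So $\mathsf Ly$ lies in the span of (12).

Conversely, $1$ and the $\eta_i$ lie in $\mathcal M$. Given $\theta\in\Theta$, choose an entry of $Y$ whose $\theta$-component is nonzero. If $G$ is another nonzero component, then $G'/G$ is rational, and $d/dz-G'/G$ kills $G$ but no other nonzero component. Repeating this step and clearing denominators gives an operator that maps $Y$ to $s^\theta$ times a nonzero polynomial. The resulting sequence is a nonzero rational multiple of $c^\theta$. Thus $c^\theta\in\mathcal M$.

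Finally, the modes $\phi_{0,\zeta}$, $\zeta\in Z$, are independent modulo $V$. For each $\zeta\in Z$, (10) provides an operator that kills $V$ and all of these modes except $\phi_{0,\zeta}$. The first paragraph then shows that $\zeta^{-k}\in\mathcal M$. ∎

### A.2 Proof of Theorem 1

Statement 2 implies statement 1 by Definition 2. We first show that 3 implies 2, and then that 1 implies 3.

#### A.2.1 Construction

By Lemma 4, $\mathcal M$ has dimension at most $1+|\Theta|+|Z|+\dim V$. It is invariant under the shift and has a basis of real sequences, which we collect in a vector $\xi$. Hence $\xi(k+1)=F(k)\xi(k)$ and $y(k)=H(k)\xi(k)$ for large $k$, with rational $F,H$. Taking real parts makes $F$ and $H$ real.

#### A.2.2 Necessity

Suppose that a subanalytic exosystem of dimension $N$ generates $y$, and that some entry of $Y$ is not of finite type. Keep only that entry and multiply it by the factor $Q(1/z)$ of Lemma 3. The new sequence is a real combination of forward shifts of the old one, so only the output map changes. We call it $y$ again.

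Put $y_j(k)=y(k+j)$, which corresponds to $z^{-j}Y$. By Lemma 2(b), $y_j$ is the sum of the real series $\hat y_j$ in the direction $0$.

*Step 1: a recursion.* The points $(k,y_0(k),\dots,y_N(k))\in\mathbb R^{N+2}$, for large $k$, lie in the image of $\mathbb R\times\mathcal X$ under a globally subanalytic map. This image has dimension at most $N+1$. By (F3), infinitely many of the points lie in one cell, and that cell is not open. Some coordinate on the cell is therefore a function of the preceding ones. It is not the first coordinate, which takes infinitely many values. By (F3) again, there are $v\le N$ and a term $G$ such that

$$y_v(k)=G(k,y_0(k),\dots,y_{v-1}(k))\quad\text{for infinitely many }k\in\mathbb N. \tag{13}$$

*Step 2: a formal identity.* We claim that, for all large integers $k$, each subterm of $G$ in (13) equals the sum of a real series obtained from $1,\hat y_0,\dots,\hat y_{v-1}$ by admissible operations.

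By Lemma 1(a), such a sum either vanishes identically or eventually has the sign of its leading coefficient. The claim follows by induction on the subterm. Sums, products, reciprocals and roots give zero or result from admissible operations. The argument of a restricted analytic function is eventually outside the cube or eventually inside it. In the first case the value is zero. In the second case the argument converges to a point of the cube, and we substitute into the Taylor series at that point.

Let $\hat G$ be the series obtained for $G$. By (13), the sum of $\hat y_v-\hat G$ vanishes at infinitely many integers. Hence $\hat y_v=\hat G$.

*Step 3: linearization.* Let $\omega$ be a first pole, and put $p_\omega(k)=e^{\omega k}\phi_\omega(k)\neq0$. By Lemma 2(c), all $\hat y_j$ lie in a common field $\mathcal D$, and

$$\partial_\omega\hat y_j=e^{-j\omega}p_\omega(k+j).$$

Apply $\partial_\omega$ to $\hat y_v=\hat G$, using Lemma 1(b) along the list of operations that produces $\hat G$. This gives

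$$\sum_{j=0}^v\hat g_j\,e^{-j\omega}p_\omega(k+j)=0,\qquad\hat g_v=-1. \tag{14}$$

The series $\hat g_j$ are the formal partial derivatives computed along that list. They do not depend on $\omega$.

Let $\alpha$ be the least exponent occurring in any $\hat g_j$, and let $g_j$ be the coefficient of $k^{-\alpha}$ in $\hat g_j$. The polynomials $p_\omega(k+j)$ all have the same leading term. The leading order of (14) therefore gives $\sum_jg_je^{-j\omega}=0$, with the $g_j$ not all zero. So the first poles have at most $v$ positions, contradicting Lemma 3. ∎

**Remark 1.** Let $a\in(0,1)$ be irrational and $X=1/(1+s^a)$. This is a free response of $\Delta^ax(k+1)+x(k+1)=0$, and by Corollary 1 it has no subanalytic exosystem. However, Lemma 2 gives $x=x^0$, and $x^0$ is $O(|k|^{-1-a})$ in a sector. Take the state $\xi(k)=1/\log k$ and the maps

$$f(\xi)=\frac{\xi}{1+\xi\log(1+e^{-1/\xi})},\qquad h(\xi)=x^0(e^{1/\xi}),$$

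with $f(\xi)=\xi$ and $h(\xi)=0$ for $\xi\le0$. Both are $C^\infty$ near $0$, the second by Cauchy's estimates. So a smooth one-dimensional exosystem with bounded state does generate $x$.

### A.3 Proof of Corollary 1

Let $D$ be a nonzero fractional polynomial. We show that $1/D$ is of finite type if and only if the exponents of $D$ differ pairwise by rational numbers.

If they do, then $D$ is a power of $s$ times an element of $\mathbb C(z)[s^{1/q}]$ for some $q$. This ring is a field, so $1/D$ is of finite type.

Conversely, suppose that $1/D$ is of finite type. Then $DD_1$ is a nonzero polynomial in $s$ for some fractional polynomial $D_1$. Let $\chi:\mathbb R\to\mathbb Q$ be $\mathbb Q$-linear with $\chi(1)=0$. The quantity $\max\chi-\min\chi$, taken over the exponents of a fractional polynomial, is additive under products, since fractional polynomials form an integral domain. It vanishes for $DD_1$, hence for $D$. As $\chi$ is arbitrary, the exponents of $D$ differ by rational numbers.

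Now take $D=\det\mathcal A$. If $1/D$ is of finite type, so is $\mathcal A^{-1}$, and the first assertion follows from (2) and Theorem 1. If all free responses have subanalytic exosystems, then $\mathcal A^{-1}$ is of finite type by Theorem 1, and so is its determinant $1/D$. ∎

### A.4 Proof of Theorem 2

Write $\rho=\dim V$ and $r=\operatorname{rank}Z$.

#### A.4.1 Upper bound

Since $y$ is real, $Z$ is invariant under conjugation. Let $\mathcal G$ consist of the $g\in(\mathbb C\setminus\{0\})^Z$ such that $g_{\bar\zeta}=\overline{g_\zeta}$, and such that $\prod g_\zeta^{n_\zeta}=1$ for all integers $n_\zeta$ with $\prod\zeta^{n_\zeta}=1$. This is the group of real points of a complex algebraic group of dimension $r$. It is therefore semialgebraic, of dimension at most $r$. The sequence $g(k)=(\zeta^{-k})_{\zeta\in Z}$ lies in $\mathcal G$ and satisfies $g(k+1)=g(1)g(k)$.

Choose at most $\rho$ shifts of entries of $y$ that span $\mathcal M$ modulo $\mathcal M_0$. Take as the state these real sequences, the sequences $c^\theta$, and $g$. The $c^\theta$ are updated by (11). By Lemma 4, the remaining updates and the output are affine in the state, with coefficients in $\mathbb C(k)$. Taking their real parts gives a semialgebraic exosystem of dimension at most $\rho+|\Theta|+r$.

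#### A.4.2 Lower bound

*Step 1: the $c^\theta$ are algebraically independent over $\mathbb C(k)$.* Otherwise take a shortest relation $t_1+\dots+t_n=0$, where the $t_i$ are nonzero rational multiples of distinct monomials in the $c^\theta$. Each $t_i$ is eventually nonzero, so $n\ge2$. By (11), $t_i(k+1)=r_i(k)t_i(k)$ with $r_i$ rational. The exponent of $c^\theta$ in $t_i$ equals the number of zeros minus the number of poles of $r_i$ in $\theta+\mathbb Z$. The $r_i$ are therefore distinct, and $\sum_{i\ge2}(r_i-r_1)t_i=0$ is a shorter relation.

By Lemma 2(b), $c^\theta$ is the sum of its series $\hat c^\theta$. So the $\hat c^\theta$ are algebraically independent too.

*Step 2: the modes give $\rho$ further independent series.* By (4),

$$J=\sum_{\theta\in\Theta}(1-e^{2\pi i\theta})s^\theta R_\theta.$$

The residues $\phi_\omega$ at the points of $\Sigma$ with position $\zeta$ are thus

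$$\sum_{\theta\in\Theta}(1-e^{2\pi i\theta})e^{2\pi in\theta}\phi_{\theta,\zeta},\qquad n\in\mathbb Z.$$

The numbers $e^{2\pi i\theta}$ are distinct and differ from $1$. By the Vandermonde determinant, the $\phi_\omega$ span $V$.

The poles of $J$ in $\Sigma$ have finitely many moduli. Select a basis $\phi_i=\phi_{\omega_i}$ of $V$ greedily by increasing modulus, so that

$$|\omega|<|\omega_i|\ \Longrightarrow\ \phi_\omega\in\operatorname{span}\{\phi_1,\dots,\phi_{i-1}\}.$$

Use this basis in Lemma 4. The residue at $\omega$ associated with $\eta_j$ is $\mathsf L_j\phi_\omega$. For $j\ge i$, it vanishes whenever $|\omega|<|\omega_i|$. Lemma 2(c) therefore applies at $\omega_i$, and (10) gives

$$\partial_{\omega_i}\hat\eta_i=m(k)\ne0,\qquad\partial_{\omega_i}\hat\eta_j=0\ \ (j>i),\qquad\partial_{\omega_i}\hat c^\theta=0.$$

In characteristic zero, a derivation that vanishes on a subfield vanishes on every element algebraic over it. Hence $\hat\eta_i$ is transcendental over the field generated by $\mathbb C(k)$, the $\hat c^\theta$ and $\hat\eta_{i+1},\dots,\hat\eta_\rho$. With Step 1, all the $\hat c^\theta$ and $\hat\eta_i$ are algebraically independent over $\mathbb C(k)$.

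*Step 3: adding the exponentials.* Choose multiplicatively independent $\mu_1,\dots,\mu_r\in Z$. We claim that the sequences

$$k,\qquad\mu_1^{-k},\dots,\mu_r^{-k},\qquad c^\theta\ \ (\theta\in\Theta),\qquad\eta_1,\dots,\eta_\rho \tag{15}$$

are algebraically independent over $\mathbb C$.

The first $r+1$ are independent. A relation would therefore be a nonzero polynomial in $(c,\eta)$ whose coefficients are exponential polynomials. By Lemma 2, $\eta_i=T_i+E_i$, where $T_i$ has asymptotic expansion $\hat\eta_i$ and $E_i$ is an exponential polynomial. Translation by $E$ keeps the polynomial nonzero. We obtain

$$\sum_\mu\mu^kP_\mu(k,c,T)=0$$

for large $k$, with distinct $\mu\neq0$ and nonzero complex polynomials $P_\mu$.

By Step 2, $P_\mu(k,c,T)\sim C_\mu k^{\beta_\mu}$ with $C_\mu\ne0$. Keep the terms with the largest $|\mu|$, and among them those with the largest $\beta_\mu$. The sum of $C_\mu(\mu/|\mu|)^k$ over these terms must tend to zero. But its mean square is $\sum|C_\mu|^2>0$. This proves the claim.

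*Step 4: counting dimensions.* Let a semialgebraic exosystem of dimension $N$ generate $y$. By Lemma 4, the sequences (15) are semialgebraic functions of $(k,\xi(k-j_0))$ for a fixed $j_0$ and all large $k$. Any $N+2$ of them thus take their values in a semialgebraic subset of $\mathbb C^{N+2}$ of real dimension at most $N+1$.

On such a set, the polynomials of degree at most $n$ span a space of dimension $O(n^{N+1})$. For large $n$ this is less than the number of complex monomials of that degree or lower, so some nonzero complex polynomial vanishes on the set. By Step 3, $1+r+|\Theta|+\rho\le N+1$. ∎

### A.5 Proof of Corollary 2

The equation has the form (1) with $\mathcal A=s^a-\lambda+\lambda s$, so $X=x_0/(s^a-\lambda z)$. For irrational $a$, the criterion in Section A.3 and Theorem 1 give the first assertion.

For $a=p/q$,

$$X=x_0\sum_{j=0}^{q-1}\frac{s^{ja}(\lambda z)^{q-1-j}}{s^p-\lambda^qz^q}.$$

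The numbers $ja$ are distinct modulo $1$, so $|\Theta|=q-1$. Let $\zeta$ be a root of the denominator. Then $\zeta\neq0,1$, and every term has a pole at $\zeta$.

Each term is a constant linear combination of the $q$ branches $x_0/(\varepsilon s^a-\lambda z)$, $\varepsilon^q=1$. Exactly one of these has a pole at $\zeta$. All modes at $\zeta$, including $\phi_{0,\zeta}$, are therefore nonzero multiples of one sequence. Hence $\dim V=\nu$ and $Z=\emptyset$, and (5) gives $N(x)=q-1+\nu$.

Since $p\ne q$, the denominator has degree $\max(p,q)$. Logarithmic differentiation shows that a multiple root must equal $q/(q-p)$. This determines $\lambda^q$, and hence at most two real values of $\lambda$. ∎
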